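# An Elementary Convergence Proof for a Nash Seeking Algorithm with Stochastic State Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanif, Tembine, Assaad and Zeghlache introduced a distributed Nash seeking algorithm with sinusoidal perturbations. Their main theorem says that, for vanishing step size, the algorithm almost surely tracks a non-autonomous ordinary differential equation (ODE), with an explicit error bound that tends to zero. We give a short, self-contained proof. The noise is accumulated in a small ball, and squaring one identity shows that the overflow is absolutely summable. One differential inequality then gives the bound. No martingale convergence theorem, maximal inequality or stopping time is used. The same argument covers fixed step size and correlated states. We also restore a dependence on the perturbation frequencies that the original constants omit.

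**Key words.** Nash seeking, sinusoidal perturbation, stochastic approximation, ODE method.

## 1. Introduction

Consider $N$ nodes whose payoffs depend on all their actions and on a random state. Each node sees only the number it is paid. In the algorithm of Hanif et al. [1], a discrete time version of the scheme in [2], a node adds a sinusoid to its action and correlates its payoff with that sinusoid. Theorem 1 of [1] states that the iterates asymptotically follow an ODE, and it bounds the gap. That theorem is the subject of this note.

- The shortest proofs known to us come from the ODE method: Borkar [3, Ch. 2, Lemma 1], to which [1] appeals, and Benaïm [4, Propositions 4.1 and 4.2]. Borkar bounds the ODE solution a priori, applies a discrete Gronwall lemma on the grid, fills in between grid points, and invokes the martingale convergence theorem. Benaïm compares the paths in continuous time and controls the noise by Burkholder's inequality. In both proofs the probabilistic part rests on an imported theorem.

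- Correlated states are usually treated with a further tool, the Poisson equation [5]. Liu, Chen and Zhang [6] avoid it by using laws of large numbers and regularity conditions on the step size. They also prove boundedness of the iterates, which is assumed here, as in [1].

- Our device comes from other subjects. An auxiliary projected sequence driven by the noise appears in Nemirovski et al. [7], and Rakhlin and Sridharan [8] use one to prove martingale tail bounds. Splitting a path into a uniformly small part and a part of finite variation is the stop and play decomposition of hysteresis theory [9], and it underlies Łochowski's work on truncated variation [10]. We claim no novelty for the device itself.

### 1.1. Contribution

The bound in [1] vanishes exactly when the weighted noise series converges. We prove this convergence directly, using only the fact that one inner product has mean zero. This replaces the martingale convergence theorem and the upcrossing or maximal inequality behind it.

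The deterministic step uses two standard ideas: subtracting the accumulated noise (see [11] for a recent variant) and Gronwall's integrating factor. We arrange them so that one inequality covers all times and all starting times. No a priori bound on the ODE solution is needed, and there is no separate estimate on the grid.

The inner product need not have mean exactly zero. As a result, one more paragraph handles mixing states, including uniformly ergodic Markov chains. The introduction of [1] announces Markovian noise, but its proof treats only martingale differences.

### 1.2. Structure of the paper

Section 2 recalls the algorithm, and Section 3 states the results. Section 4 gives an example concerning the constants, and Section 5 concludes. The proofs are in Appendix A; the whole proof of the main theorem is Section A.1.

### 1.3. Notations

Vector norms are Euclidean, and matrix norms are operator norms.

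| Symbol | Meaning |
|---|---|
| $a_k$ | vector of actions at step $k$ |
| $x_k$ | intermediary variable, written $\hat a_k$ in [1] |
| $\tilde r_{k+1}$ | vector of payoffs observed after playing $a_k$ |
| $\lambda_k$ | deterministic learning rate |
| $b_j,\Omega_j,\phi_j,z_j$ | amplitude, frequency, phase and gain of node $j$ |
| $\gamma,\ \Omega$ | $\max_j\lvert z_jb_j\rvert,\ \max_j\lvert\Omega_j\rvert$ |

## 2. Problem Formulation and Algorithm

Let $r(S,a)\in\mathbb R^N$ be the payoff vector in state $S\in\mathcal S\subseteq\mathbb C^{N\times N}$. Let $\pi$ be the law of the state, and write $r(a)=\int r(S,a)\,\pi(dS)$ for the expected payoff. Payoffs given only on a closed convex action set are extended to $\mathbb R^N$ by composing with the projection onto that set. This preserves Lipschitz constants.

### 2.1. Learning algorithm

Put $\mu_j(t)=b_j\sin(\Omega_jt+\phi_j)$ and $G(t)=\operatorname{diag}(z_j\mu_j(t))$. With $\hat k=\sum_{i=1}^k\lambda_i$, the algorithm of [1] is
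$$
a_k=x_k+\mu(\hat k),\qquad x_{k+1}=x_k+\lambda_kG(\hat k)\,\tilde r_{k+1},\qquad k\ge0.
$$
Its limiting system is
$$
\dot y(t)=G(t)\,r\big(a(t)\big),\qquad a(t)=y(t)+\mu(t). \tag{2.1}
$$
Note that $\|G(t)\|\le\gamma$, that $G$ is $\gamma\Omega$-Lipschitz, and that $\mu$ is $\Omega\|b\|$-Lipschitz.

### 2.2. Interpretation as a stochastic approximation

The algorithm and the ODE must read their sinusoids from the same clock. We therefore set $t_k=\hat k-\lambda_k$. Step $k$ then occupies the interval $[t_k,t_{k+1}]$, which has length $\lambda_k$ and ends at $t_{k+1}=\hat k$. Define
$$
M_{k+1}=G(t_{k+1})\big[\tilde r_{k+1}-r(a_k)\big],\qquad \xi_m=\sum_{k<m}\lambda_kM_{k+1},
$$
so that
$$
x_{k+1}-\xi_{k+1}=x_k-\xi_k+\lambda_kG(t_{k+1})\,r(a_k). \tag{2.2}
$$
Let $\bar x,\bar a,\bar\xi$ be the piecewise affine functions with values $x_k,a_k,\xi_k$ at $t_k$. Let $(y^s,a^s)$ be the solution of (2.1) with $y^s(s)=\bar x(s)$.

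## 3. Main results

Let $(\mathcal F_k)$ be a filtration such that $x_0$ is $\mathcal F_0$-measurable and $\tilde r_k$ is $\mathcal F_k$-measurable.

**A1 (Vanishing learning rate).** $\lambda_k>0$, $\sum_k\lambda_k=\infty$, $\sum_k\lambda_k^2<\infty$, and $\sup_k\|a_k\|\le C_0$ almost surely for a constant $C_0$.

**A2 (Constant learning rate).** $\lambda_k=\lambda>0$ and $\sup_k\mathbb E\|a_k\|^2\le C_0^2$.

**H1 (Payoffs).** The map $a\mapsto r(a)$ is $\ell$-Lipschitz, and $\sup_k\mathbb E\|\tilde r_k\|^2<\infty$.

**H2 (Unbiased observations).** $\mathbb E[\tilde r_{k+1}\mid\mathcal F_k]=r(a_k)$.

**Remark 1.** H1 and H2 hold in the setting of [1]. H2 is the martingale difference property asserted in its Section 3.1.

For H1, that paper assumes $|r_j(S,a)-r_j(S,a')|\le L_{j,S}\|a-a'\|$ with $L_{j,S}$ integrable. Averaging over $S$ shows that $r$ is Lipschitz. It also takes $\mathcal S$ compact and the payoffs smooth, so the payoffs are bounded under A1.

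Compactness can be dropped if each state is drawn from $\pi$ independently of the past and $r_j(S,0)$ and $L_{j,S}$ are square integrable. The moment bound then follows, under A1 or A2, from $|r_j(S,a_k)|\le|r_j(S,0)|+L_{j,S}\|a_k\|$. Conditionally centered measurement noise of bounded variance may be added in either case.

Under H1, the ODE has Lipschitz constant $L=\gamma\ell$ in $y$, so its solutions are unique and global. Under H1 and either A1 or A2,
$$
\sigma^2=\sup_k\mathbb E\|M_{k+1}\|^2<\infty,
$$
because $\|M_{k+1}\|\le\gamma(\|\tilde r_{k+1}\|+\|r(0)\|+\ell\|a_k\|)$. We set
$$
B=\gamma\|r(0)\|+LC_0,\qquad C=LB+\Omega\,(B+L\|b\|). \tag{3.1}
$$

### 3.1. Convergence to ODE

**Theorem 1 (Variable Learning Rate).** *Assume A1, H1 and H2. For $s\in[t_n,t_{n+1})$ put*
$$
K_s=C\sum_{k\ge n}\lambda_k^2+\sup_{k\ge n}\|\xi_k-\bar\xi(s)\|.
$$
*Almost surely, for all $s\ge t_0$ and $T>0$,*
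$$
\sup_{t\in[s,s+T]}\|\bar x(t)-y^s(t)\|\le K_se^{LT}, \tag{3.2}
$$
$$
\sup_{t\in[s,s+T]}\|\bar a(t)-a^s(t)\|\le K_se^{LT}+\Omega\|b\|\sup_{k\ge n}\lambda_k, \tag{3.3}
$$
*and both right-hand sides tend to zero as $s\to\infty$.*

**Remark 2.** The bound displayed in [1] concerns $s=t_n$. Reading the free index in its last term as a supremum, it is
$$
\Big(C_TL\sum_{k\ge n}\lambda_k^2+\sup_{k\ge n}\|\xi_k-\xi_n\|\Big)e^{LT}+C_T\sup_{k\ge n}\lambda_k, \tag{3.4}
$$
where $C_T=\|r(0)\|+L(C_0+\|r(0)\|T)e^{LT}$. Since $C_T\ge LC_0$, Theorem 1 gives this bound for both gaps once $L$ is replaced throughout (3.4) and $C_T$ by any Lipschitz constant
$$
L'\ge\max\big\{L,\ \sqrt{C/C_0},\ \Omega\|b\|/C_0\big\}.
$$
Section 4 shows that (3.4) is false if the constant is chosen without regard to $\Omega$.

**Theorem 2 (Fixed Learning Rate).** *Assume A2, H1 and H2. Then*
$$
\mathbb E\sup_{t\in[t_0,t_0+T]}\|\bar x(t)-y^{t_0}(t)\|\le e^{LT}\Big(\sigma\sqrt{2\lambda(T+\lambda)}+C\lambda(T+\lambda)\Big).
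$$

Here $t_0=-\lambda$. If $x_0$ is fixed and $C_0,\sigma$ stay bounded as $\lambda\to0$, it follows that $\bar x$ converges in probability, uniformly on compact intervals, to the solution started from $x_0$ at time $0$. This gives the convergence in distribution of [1, Theorem 2].

### 3.2. Convergence with correlated states

**H3 (Mixing states).** We have $\tilde r_{k+1}=r(S_{k+1},a_k)+\eta_{k+1}$, where $(S_k)$ is adapted and $\mathbb E[\eta_{k+1}\mid\mathcal F_k]=0$. On the ball $\|a\|\le C_0$, the maps $r(S,\cdot)$ are bounded and Lipschitz uniformly in $S$. There are constants $\beta_m$ with $\sum_{m\ge1}\beta_m<\infty$ such that, almost surely,
$$
\big\|\mathbb P(S_{i+m}\in\cdot\mid\mathcal F_i)-\pi\big\|_{TV}\le\beta_m\qquad(i\ge0,\ m\ge1),
$$
where $\|\nu\|_{TV}=\sup_{|h|\le1}|\int h\,d\nu|$.

For example, H3 covers smooth payoffs driven by an exogenous, uniformly ergodic Markov chain on a compact state space.

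**Theorem 3 (Correlated States).** *Theorem 1 remains true with H3 in place of H2.*

## 4. Example: The Constants Must Depend on the Frequency

Take $N=1$, $z_1=b_1=1$, $\phi_1=\pi/2$, $x_0=0$, and the noiseless payoff $r\equiv1$. For an integer $m\ge1$, let $\Omega=2\pi m$ and $\lambda_k=1/\max(k,m)$. Then
$$
\xi_k=0,\qquad \sum_k\lambda_k^2\le\frac3m,\qquad y^{t_0}(t)=\frac{\sin\Omega t}{\Omega}.
$$
The iterate $x_k$ is a Riemann sum for $\int_{t_0}^{t_k}\cos\Omega t\,dt$, with error at most $\Omega\sum_i\lambda_i^2\le6\pi$. Hence A1 holds with $C_0=21$ for every $m$.

For $k\le m$ we have $\cos\Omega\hat k=1$. Thus $x_m=1$, while $y^{t_0}(t_m)=0$, and both gaps equal $1$ at time $t_m=t_0+1$. On the other hand, every $L\ge0$ is a Lipschitz constant in $y$ for this ODE. For any fixed $L$, the expression (3.4) with $n=0$ and $T=1$ is $O(1/m)$, so it fails to bound the gap for large $m$.

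## 5. Concluding remarks

**Work Presented:** Almost sure tracking and its error bound follow from one squared identity and one differential inequality.

**Noise Model:** Beyond second moments, the proof needs only $\sum_k\lambda_k|\mathbb E\langle u_k,M_{k+1}\rangle|<\infty$, where $u_k$ is the sequence defined in (A.1). This is why mixing states require neither a Poisson equation nor monotone step sizes.

**Scope:** Stability of the ODE near a Nash equilibrium, which [1] discusses under additional assumptions, is a separate question and is not treated here.

## Appendix A. Convergence Theorems

### A.1. Variable Step Size: Proof of Theorem 1

**Step 1: the noise series converges.** Fix $\varepsilon>0$ and put $u_0=0$. Let $u_{k+1}$ be the projection of $u_k+\lambda_kM_{k+1}$ onto the ball $\|u\|\le\varepsilon$, and let $v_k$ be the overflow:
$$
u_{k+1}+v_k=u_k+\lambda_kM_{k+1}. \tag{A.1}
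$$
Either $v_k=0$, or $\|u_{k+1}\|=\varepsilon$ and $v_k$ is a positive multiple of $u_{k+1}$. In both cases $\langle u_{k+1},v_k\rangle=\varepsilon\|v_k\|$. Squaring (A.1) and dropping $\|v_k\|^2$ gives
$$
\|u_{k+1}\|^2+2\varepsilon\|v_k\|\le\|u_k\|^2+2\lambda_k\langle u_k,M_{k+1}\rangle+\lambda_k^2\|M_{k+1}\|^2 .
$$
Sum over $k<m$ and take expectations:
$$
2\varepsilon\,\mathbb E\sum_{k<m}\|v_k\|\le\sigma^2\sum_{k<m}\lambda_k^2+2\sum_{k<m}\lambda_k\,\mathbb E\langle u_k,M_{k+1}\rangle. \tag{A.2}
$$
The last sum is zero by H2, since $u_k$ is bounded and $\mathcal F_k$-measurable. So $\sum_k\|v_k\|$ has finite mean and is almost surely finite. By (A.1),
$$
\xi_m=u_m+\sum_{k<m}v_k, \tag{A.3}
$$
and hence $\limsup_{m,m'\to\infty}\|\xi_m-\xi_{m'}\|\le2\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $(\xi_m)$ is almost surely Cauchy. Together with $\sum_k\lambda_k^2<\infty$, this makes the right-hand sides of (3.2) and (3.3) tend to zero.

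**Step 2: the bound.** Fix a sample path on which $\sup_k\|a_k\|\le C_0$ and $(\xi_k)$ converges. On this path $\gamma\|r(a_k)\|\le B$. Write $y=y^s$ and
$$
D=\sup_{k\ge n}\|\xi_k-\bar\xi(s)\|,\qquad p(t)=\bar x(t)-\bar\xi(t)+\bar\xi(s).
$$
Then $p(s)=y(s)$, and $\|\bar x-p\|\le D$ on $[t_n,\infty)$.

Let $t\in(t_k,t_{k+1})$ with $k\ge n$. By (2.2), $\dot p(t)=G(t_{k+1})r(a_k)$. This has norm at most $B$, so $\|x_k-p(t)\|\le D+B\lambda_k$. Therefore
$$
\begin{aligned}
\|\dot p(t)-\dot y(t)\|
&\le\|G(t_{k+1})-G(t)\|\,\|r(a_k)\|+\gamma\,\big\|r(a_k)-r\big(y(t)+\mu(t)\big)\big\|\\
&\le\Omega B\lambda_k+L\big(\|x_k-y(t)\|+\Omega\|b\|\lambda_k\big)\\
&\le C\lambda_k+L\big(D+\|p(t)-y(t)\|\big).
\end{aligned}
$$
For $t\ge s$ put $g(t)=D+\int_s^t\|\dot p-\dot y\|$. Then $g\ge D+\|p-y\|\ge\|\bar x-y\|$, and the last display gives $\dot g\le Lg+C\lambda_k$. Thus $e^{-L(t-s)}g(t)$ starts at $D$ and has derivative at most $C\lambda_k$ during step $k$, which lasts $\lambda_k$. It therefore never exceeds $K_s$. This proves (3.2).

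Finally, at $t=t_k+\theta\lambda_k$ with $\theta\in[0,1]$, the gaps $\bar a-a^s$ and $\bar x-y$ differ by
$$
\big[\mu(t_{k+1})-\mu(t)\big]+\theta\big[\mu(t_{k+2})-\mu(t_{k+1})\big].
$$
This has norm at most $\Omega\|b\|\big((1-\theta)\lambda_k+\theta\lambda_{k+1}\big)$, which gives (3.3). ∎

### A.2. Fixed Step Size: Proof of Theorem 2

Let $m=\lceil T/\lambda\rceil$. Run Step 2 on $[t_0,t_m]$ with $s=t_0$ and $D=\max_{k\le m}\|\xi_k\|$. During step $k$, use $\|a_k\|$ in place of $C_0$ in (3.1), and call the resulting constant $C^{(k)}$. The gap on $[t_0,t_0+T]$ is then at most
$$
e^{LT}\Big(D+\lambda^2\sum_{k<m}C^{(k)}\Big).
$$
Since $C^{(k)}$ is affine and nondecreasing in $\|a_k\|$, A2 gives $\mathbb EC^{(k)}\le C$.

By (A.3) and (A.2), $\mathbb ED\le\varepsilon+\sigma^2m\lambda^2/(2\varepsilon)$ for every $\varepsilon>0$. Optimizing gives $\mathbb ED\le\sigma\lambda\sqrt{2m}$, which recovers an inequality of Dubins and Schwarz [12]. The theorem follows from $m\lambda\le T+\lambda$. ∎

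### A.3. Correlated States: Proof of Theorem 3

H2 was used only for the last sum in (A.2). It suffices to bound that sum uniformly in $m$, for each fixed $\varepsilon$. We telescope over the past, an idea used by Rio [13] for maximal inequalities.

Let $w_i=(u_i,a_i)$, which is $\mathcal F_i$-measurable. The projection is nonexpansive and fixes $u_{i-1}$, so $\|u_i-u_{i-1}\|\le\lambda_{i-1}\|M_i\|$. Also $\|a_i-a_{i-1}\|\le\gamma\lambda_{i-1}\|\tilde r_i\|+\Omega\|b\|\lambda_i$. By H1 there is a constant $c_1$ with
$$
\mathbb E\|w_i-w_{i-1}\|\le c_1(\lambda_{i-1}+\lambda_i).
$$
For $w=(u,a)$ with $\|u\|\le\varepsilon$ and $\|a\|\le C_0$, put
$$
h_k(S,w)=\big\langle u,\ G(t_{k+1})[r(S,a)-r(a)]\big\rangle .
$$
This function has $\pi$-mean zero in $S$, and it vanishes at $w_0$ because $u_0=0$. By H3 it is Lipschitz in $w$, with a constant $c_2$ independent of $k$ and $S$. Since $\eta_{k+1}$ is conditionally centered,
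$$
\mathbb E\langle u_k,M_{k+1}\rangle=\mathbb E\,h_k(S_{k+1},w_k)=\sum_{i=1}^k\mathbb E\big[h_k(S_{k+1},w_i)-h_k(S_{k+1},w_{i-1})\big].
$$
Given $\mathcal F_i$, the $i$-th bracket is a fixed function of $S_{k+1}$ that has $\pi$-mean zero and is bounded by $c_2\|w_i-w_{i-1}\|$. By H3, its expectation is at most $c_1c_2\beta_{k+1-i}(\lambda_{i-1}+\lambda_i)$ in absolute value. Setting $d=k+1-i$ and using the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\sum_k\lambda_k\big|\mathbb E\langle u_k,M_{k+1}\rangle\big|
&\le c_1c_2\sum_{d\ge1}\beta_d\sum_{k\ge d}\lambda_k(\lambda_{k-d}+\lambda_{k-d+1})\\
&\le2c_1c_2\sum_{d\ge1}\beta_d\sum_{k\ge0}\lambda_k^2<\infty .
\end{aligned}
$$
The rest of Section A.1 applies unchanged. ∎

## References

[1] A. F. Hanif, H. Tembine, M. Assaad and D. Zeghlache, *On the convergence of a Nash seeking algorithm with stochastic state dependent payoffs*, arXiv:1210.0193, 2012.

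[2] P. Frihauf, M. Krstic and T. Başar, *Nash equilibrium seeking in noncooperative games*, IEEE Trans. Automat. Control 57 (2012).

[3] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.

[4] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999.

[5] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[6] S. D. Liu, S. Chen and S. Zhang, *The ODE method for stochastic approximation and reinforcement learning with Markovian noise*, J. Mach. Learn. Res. 26 (2025); arXiv:2401.07844.

[7] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. 19 (2009).

[8] A. Rakhlin and K. Sridharan, *On equivalence of martingale tail bounds and deterministic regret inequalities*, arXiv:1510.03925, 2015.

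[9] M. A. Krasnosel'skiĭ and A. V. Pokrovskiĭ, *Systems with Hysteresis*, Springer, 1989.

[10] R. M. Łochowski, *On pathwise uniform approximation of processes with càdlàg trajectories by processes with minimal total variation*, arXiv:1106.3199, 2011.

[11] S. Chandak, *Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach*, arXiv:2607.17595, 2026.

[12] L. E. Dubins and G. Schwarz, *A sharp inequality for sub-martingales and stopping-times*, Astérisque 157–158 (1988).

[13] E. Rio, *A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws*, Ann. Probab. 23 (1995).
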